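# COMPUTATIONAL LOWER BOUNDS FOR POLYNOMIAL THRESHOLD TESTS UNDER A PLANTED NULL

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bound on the low-degree advantage controls two moments of a polynomial. It does not by itself bound the error of the test that thresholds the polynomial. We determine this error for testing between two binary planted sub-matrix models of dimension $n$, signal size $k\le n/2$ and signal strength $\lambda$. Suppose that the models differ in size only or in strength only, and that in both $\lambda(1+k/\sqrt n)$ is below a fixed negative power of the degree $D\ge2$. Then the smallest sum of type I and type II errors over all degree $D$ threshold tests is $2\Phi(-\mu/2)$, up to an additive $1/D$. Here $\Phi$ is the Gaussian distribution function and $\mu$ is the standardized shift of the sum of the entries. The result is unconditional, allows arbitrary real coefficients, and covers null hypotheses that are far from pure noise. The proof uses a norm adapted to the latent set, in which a polynomial moves slowly as the set grows.

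## 1 INTRODUCTION

Evidence for a statistical-to-computational gap often takes the form of an upper bound on the low-degree advantage (Kunisky, Wein, and Bandeira 2019; Wein 2025). Such bounds are harder to obtain when the null hypothesis contains a signal, because the entries of the observation are then dependent.

**Problem 1.1** (Complex testing). *Given two planted distributions, test $\mathrm H_0:Y\sim\mathcal P_\theta$ against $\mathrm H_1:Y\sim\mathcal P_{\theta'}$.*

For the planted sub-matrix model, Giancola (2025, thm. 3.8) bounds the degree $D$ advantage by $1+1/D$ when the signal is weak and $\theta'$ is a small perturbation of $\theta$. The goal behind that theorem, stated in example 2.7 of the same work, is to show that no test $\mathbb 1\{f(Y)\ge0\}$ with $\deg f\le D$ beats random guessing. The step from the advantage to this goal is left conjectural there. We prove the goal itself, and we also find the optimal error when the perturbation is not small.

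**Document structure.** Section 2 recalls the two criteria of hardness, and section 3 states the theorem. Sections 4 and 5 build the two tools, which section 6 combines. Appendix A proves two auxiliary statements. Appendix B analyzes the matching test.

**Notation.** Let $n\ge2$, let $\mathcal E$ be the set of pairs in $[n]$, and let $N=|\mathcal E|$. For $\alpha\subseteq\mathcal E$, $V(\alpha)$ is the set of endpoints of its edges. We write $e\subseteq S$ when both ends of $e$ lie in $S$. An $\varepsilon$-random subset contains each element independently with probability $\varepsilon$. Polynomials are multilinear. The constants $c,C$ and those hidden in $\lesssim$ and $O(\cdot)$ are universal.

### 1.I Contribution

For $\theta=(k,\lambda)$ with $\rho=k/n\in(0,1/2]$ and $\lambda\in(0,1]$, the planted sub-matrix model $\mathcal P_\theta$ is defined as follows. Draw $x_1,\dots,x_n$ i.i.d. $\mathrm{Ber}(\rho)$. Given $x$, draw independent signs $(Y_e)_{e\in\mathcal E}$ with
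$$\mathbb E[Y_{ij}\mid x]=\lambda x_ix_j .$$

We work in the weak-signal regime of Giancola (2025), where $\lambda$ and $\lambda k/\sqrt n$ are below a fixed negative power of $D$. We strengthen the main theorem of that work in three ways.

- The conclusion bounds the **error probabilities of every degree $D$ threshold test**.
- For a perturbation of one parameter, the bound is **sharp, including the constant**, for perturbations of any magnitude within the regime. The global sum $\sum_eY_e$ is optimal up to a small additive error.
- The ratio $k/n$ only has to be at most $1/2$.

### 1.II Related work

**Planted null hypotheses.** The advantage in complex testing was bounded by Rush et al. (2022), Giancola (2025) and Carpentier et al. (2025). Skeja et al. (2026) found the sharp threshold for counting communities, building on the estimation bounds of Schramm and Wein (2022) and Sohn and Wein (2025). These lower bounds concern moments of polynomials and do not cover threshold tests.

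**Threshold tests.** Diakonikolas et al. (2025) rule out threshold tests in non-Gaussian component analysis, where the null is Gaussian. Hsieh et al. (2026) rule out tests based on certain symmetric statistics, under product nulls. Moitra and Wein (2023) obtain exact error rates of efficient tests in the spiked Wigner model, assuming a strong low-degree conjecture. Nagda and Wein (2026) point out that the best error trade-off of threshold tests is not understood in general. We know of no earlier lower bound of our type under a planted null.

**Tools.** Section 4 rests on the proof of the asymptotic Gotsman–Linial conjecture by OpenAI (2026). The principle that a random restriction makes a polynomial nearly constant comes from Kane (2014) and Kabanets, Kane, and Lu (2017) on the cube, and from O'Donnell, Servedio, and Tan (2020) and Kelley and Meka (2022) in Gaussian space. Diakonikolas et al. (2025) also compare a polynomial with its derivatives to prove a testing lower bound. Influences of bounded rational functions appear in Grebennikov (2026), and the random blocks in lemma 4.2 are due to Peres (2004). The treatment of the planted null in sections 5 and 6 is the main new part of this work.

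## 2 SEPARATION AND THRESHOLDING (FOR UNFAMILIAR READERS)

**Definition 2.1** (Advantage).
$$\mathrm{Adv}_{\le D}:=\sup_{\deg f\le D}\frac{\mathbb E_{\mathrm H_1}f}{\sqrt{\mathbb E_{\mathrm H_0}f^2}}.$$

An advantage close to one says that the mean of each polynomial moves by a small fraction of its standard deviation. The standard deviation may come from rare events, so the sign of the polynomial could still be informative. The direct criterion is the following.

**Definition 2.2** (Threshold risk). *For $\pi\in[0,1]$,*
$$\mathrm{Risk}_{\le D}(\pi):=\min_{\deg f\le D}\Big\{\pi\,\mathbb P_{\mathrm H_0}[f(Y)\ge0]+(1-\pi)\,\mathbb P_{\mathrm H_1}[f(Y)<0]\Big\}.$$
*We write $\mathsf G_\pi(\mu)$ for the smallest risk, with the same weights, of any test of $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. In particular $\mathsf G_{1/2}(\mu)=\Phi(-\mu/2)$.*

Varying $\pi$ describes the trade-off between the two types of error.

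## 3 MAIN RESULT

Let $\theta=(k,\lambda)$ and $\theta'=(k',\lambda')$, with $\rho'=k'/n$. Set $\bar\rho=\max\{\rho,\rho'\}$, $\bar\lambda=\max\{\lambda,\lambda'\}$ and
$$\omega:=\bar\lambda(1+\bar\rho\sqrt n),\qquad \Delta:=n\bar\rho^2|\lambda'-\lambda|+n\bar\lambda\bar\rho\,|\rho'-\rho|,\qquad \mu:=\sqrt N\,|\lambda'\rho'^2-\lambda\rho^2|.$$
These measure the signal, the perturbation and the shift of the global sum. We always have $\mu\le\sqrt2\,\Delta$. If $k=k'$ or $\lambda=\lambda'$, then also $\mu\ge\Delta/2$.

**Theorem 3.1.** *Let $D\ge1$, $0<k,k'\le n/2$ and $\lambda,\lambda'\in(0,1]$.*

1. *(Optimal risk.) Suppose that $k=k'$, or $\lambda=\lambda'$, or $\Delta\le\omega^{-1/16}$. Then for all $\pi\in[0,1]$,*
$$\big|\mathrm{Risk}_{\le D}(\pi)-\mathsf G_\pi(\mu)\big|\le C D^5\omega^{1/16}.$$
*A threshold on the global sum has risk at most $\mathsf G_\pi(\mu)+C\sqrt\omega$.*

2. *(Coupling.) There is a coupling of $Y\sim\mathcal P_\theta$ and $Y'\sim\mathcal P_{\theta'}$ such that, for every $f$ of degree at most $D$ and every $s\in(0,1]$,*
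$$\mathbb P\big[\,|f(Y')-f(Y)|>s|f(Y)|\,\big]\le CD^2(\omega+\Delta)^{1/8}/s .$$

3. *(Advantage.) If $\omega\le1/(4D)$, then $\mathrm{Adv}_{\le D}^2\le\exp(C\Delta^2)$.*

Claims #1 and #2 are the contribution. Claim #3 follows from the certificate method of Sohn and Wein (2025) and Skeja et al. (2026). We include it so that the theorem also contains the earlier bound on the advantage.

### 3.I Discussion

**Comparison with literature.** Giancola (2025) assumes $D\ge2$ and $\max\{k/n,\lambda k/\sqrt n,\lambda\}\le D^{-8c_{\rm si}}$ for a large constant $c_{\rm si}$. Take $\theta'=(k,\lambda+\eta)$ with $0\le\eta\le\lambda$, or $\theta'=(k+\zeta,\lambda)$ with $0\le\zeta\le k$. Then $\omega\le4D^{-8c_{\rm si}}$, and claim #1 gives
$$\Big|\min_{\deg f\le D}\big\{\mathbb P_{\mathrm H_0}[f\ge0]+\mathbb P_{\mathrm H_1}[f<0]\big\}-2\Phi(-\mu/2)\Big|\le\frac1D .$$
Suppose moreover that $\eta k^2/n$, respectively $\zeta\lambda k/n$, is at most $D^{-8c_{\rm si}}$. Then every threshold test has total error at least $1-1/D$, and claim #3 returns $\mathrm{Adv}_{\le D}\le1+1/D$.

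**Example 3.2.** Let $k=n^{3/4}$ and $\lambda=n^{-3/10}$. The null is easily distinguished from pure noise, since $\lambda k^2/n=n^{1/5}$. Take $\eta=t/\sqrt n$ with $t>0$ fixed. For every $1\le D\le n^{1/2000}$, the optimal total error tends to $2\Phi(-t/\sqrt8)$.

**Remark 3.3** (Perturbations of the size). Assumption 3.7 of Giancola (2025) asks for $\zeta\sqrt{\lambda/n}$ to be small. It has to be replaced by the condition on $\zeta\lambda k/n$ used above, which agrees with assumption 6.34 of that work. Indeed, take $\zeta=n^{3/5}$ with $k,\lambda$ as in example 3.2. Then $\zeta\sqrt{\lambda/n}=n^{-1/20}$, yet $\mu\gtrsim n^{1/20}$ and the global sum succeeds.

**Remark 3.4** (Several polynomials). The coupling does not depend on $f$. By a union bound, any function of the signs of $L$ polynomials of degree at most $D$ has total error at least $1-CLD^2(\omega+\Delta)^{1/8}$.

### 3.II A working representation of the test

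Adding a small positive constant to $f$ does not change the test $\mathbb 1\{f\ge0\}$. Unless stated otherwise, we therefore assume that $f$ has no zero on the cube.

Fix $\varepsilon\in(0,1]$. Let $Z$ be uniform on $\{\pm1\}^{\mathcal E}$ and let $R$ be an independent $\varepsilon$-random subset of $\mathcal E$. For $u\in\{0,1\}^{\mathcal E}$, put
$$y_e(u):=Z_e+\mathbb 1\{e\in R\}(1-Z_e)u_e,\qquad \varphi(u):=f(y(u)).$$
Given $(Z,R)$, the polynomial $\varphi$ has degree at most $D$ and no zero on $\{0,1\}^{\mathcal E}$.

We identify a polynomial $v$ in $u$ with its coefficients $(v_\alpha)$ on the monomials $u^\alpha$. The norm $\|v\|$ is the Euclidean norm of these coefficients.

**Definition 3.5** (State). *Given $(\rho,p,q)$, draw $x_i\sim\mathrm{Ber}(\rho)$, $U_e\sim\mathrm{Ber}(p)$ and $U'_e\sim\mathrm{Ber}(q)$, independently of each other and of $(Z,R)$. Let*
$$S=\{i:x_i=1\},\qquad F=\{e\subseteq S:U_e=1\}\cup\{e:U'_e=1\}.$$
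*Let $\psi$ be obtained from $\varphi$ by substituting $u_e=1$ for all $e\in F$. We call $(S,\psi)$ the state.*

The observation $Y=y(\mathbb 1_F)$ satisfies $f(Y)=\psi_\varnothing\neq0$. Given $x$, its entries are independent, with
$$\mathbb E[Y_{ij}\mid x]=\varepsilon q+\varepsilon p(1-q)x_ix_j. \tag{3.1}$$
So the parameters $(\rho,\lambda/\varepsilon,0)$ produce $\mathcal P_\theta$, and $q$ adds a uniform bias.

### 3.III First idea: the sign is almost a smooth function

**Proposition 3.6.** *For all $(\rho,p,q)$, averaging also over $(Z,R)$,*
$$\mathbb E\min\big\{1,\ \|\psi\|^2/\psi_\varnothing^2-1\big\}\lesssim D^2\varepsilon^{1/4}.$$
*Consequently $\mathbb E\big|\operatorname{sgn}f(Y)-\psi_\varnothing/\|\psi\|\big|\lesssim D^2\varepsilon^{1/4}$.*

After this step the noise can be frozen, and it suffices to follow the direction of $\psi$.

### 3.IV Second idea: a norm adapted to the latent set

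Since $\psi$ depends on $S$, its coefficients could concentrate on edges inside $S$, which is where the perturbation acts. We measure $\psi$ in a norm that charges for such concentration. Inserting a vertex in $S$ causes a small relative change in this norm, whatever the current state. Leaving out one vertex at a time then shows that the concentration is rare, and that the perturbation acts on $\psi$ like a uniform bias.

## 4 MORE DETAILS ON RANDOM RESTRICTIONS

In this section $y$ is uniform on a cube, and $y^A$ is $y$ with the coordinates in $A$ flipped.

**Theorem 4.1** (OpenAI 2026). *If $g$ is a real polynomial of degree at most $d$ on $\{\pm1\}^\ell$ and $\operatorname{sgn}(0)=1$, then*
$$\sum_{i=1}^\ell\mathbb P[\operatorname{sgn}g(y)\ne\operatorname{sgn}g(y^i)]\le8d\sqrt\ell.$$

Appendix A contains a proof. For vectors $a,b$ that are not both zero, let
$$Q(a,b):=\frac{\|a-b\|^2}{2\|a\|^2+2\|b\|^2}\in[0,1].$$

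**Lemma 4.2.** *Let $g$ be a nowhere zero polynomial map of degree at most $D$ from a cube to a Euclidean space. If $A$ is a $\tau$-random set of coordinates, then $\mathbb E\,Q(g(y),g(y^A))\lesssim D\tau^{1/4}$.*

*Proof.* **(#1 one coordinate)** We first show that on $\{\pm1\}^\ell$,
$$\frac1\ell\sum_j\mathbb E\,Q(g(y),g(y^j))\lesssim D\ell^{-1/4}. \tag{4.1}$$
We may assume $\ell\ge2$. Let $\mathbb E_B$ average over the coordinates in $B$. For $j\notin B$, set
$$Q_{j,B}(y):=\frac{\mathbb E_B\|g(y)-g(y^j)\|^2}{\mathbb E_B\big[2\|g(y)\|^2+2\|g(y^j)\|^2\big]}\in[0,1].$$
Each set $\{Q_{j,B}\ge t\}$ is defined by the sign of a polynomial of degree at most $2D$. Integrating theorem 4.1 over $t\in[0,1]$ gives
$$\sum_i\mathbb E|Q_{j,B}(y)-Q_{j,B}(y^i)|\le16D\sqrt\ell.$$

For $i\notin B\cup\{j\}$, the fraction $Q_{j,B\cup\{i\}}(y)$ is the mediant of $Q_{j,B}(y)$ and $Q_{j,B}(y^i)$, so it lies between them. Let $\bar Q_b$ be the average of $\mathbb EQ_{j,B}$ over $j$ and $|B|=b$. Averaging over $i$ gives
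$$\bar Q_b\le\bar Q_{b+1}+\frac{16D\sqrt\ell}{\ell-b-1}.$$

For a set $J$, the sum $\sum_{j\in J}Q_{j,J\setminus j}(y)$ is the total influence of $g$ restricted to $J$, divided by its squared $L^2$ norm. This is at most $D$, so $\bar Q_b\le D/(b+1)$. Chaining up to $b=\lfloor\ell^{1/4}\rfloor\le\ell/2$ gives $\bar Q_0\le33D\ell^{-1/4}$, which is (4.1).

**(#2 blocks)** Let $\ell=\lfloor1/\tau\rfloor$. Independently put each coordinate in block $j$ with probability $\tau$ for each $j\in[\ell]$, and in no block otherwise. Given $y$ and the blocks, apply (4.1) to $s\mapsto g(y\cdot s)$, where $y\cdot s$ multiplies block $j$ by $s_j$. For uniform $s$, the pair formed by $y\cdot s$ and block $j$ has the law of $(y,A)$. ∎

**Lemma 4.3.** *Let $f$ be a nowhere zero real polynomial of degree at most $D$ on a cube, and let $R$ be an $\varepsilon$-random set of coordinates. Then*
$$\mathbb E\min\Big\{1,\ f(y)^{-2}\sum_{\varnothing\ne\beta\subseteq R}4^{|\beta|}(\partial_\beta f(y))^2\Big\}\lesssim D^2\varepsilon^{1/4}.$$

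*Proof.* We may assume $D\varepsilon\le1/2$. Let $R'$ be a $D\varepsilon$-random set and freeze $y$ outside $R'$. Rescale the restricted polynomial so that its Fourier coefficients satisfy $\sum_{\alpha\subseteq R'}c_\alpha^2=1$. Put $\mathsf{Inf}=\sum_\alpha|\alpha|c_\alpha^2$.

**(#1 small influence)** Let $\tau=1/(100D)$, let $A$ be a $\tau$-random subset of $R'$, and let $B=R'\setminus A$. View $f$ as a map $g$ of the coordinates outside $B$, with values in $L^2(\{\pm1\}^B)$. Write $Q=Q(g(y),g(y^A))$, which the rescaling does not affect. Given $B$, the set $A$ is a random subset of $B^c$ of density at most $D\varepsilon\tau/(1-D\varepsilon)\le\varepsilon$. So lemma 4.2 gives $\mathbb EQ\lesssim D\varepsilon^{1/4}$.

Now condition on $R'$, on $A$ and on $y$ outside $R'$. As a function of $y_A$, the rescaled $g$ has a degree $j$ part $g_j$ of squared norm $t_j=\sum_{|\alpha\cap A|=j}c_\alpha^2$. Let $T=\sum_{j\ge2}3^jt_j$. Bonami's inequality (O'Donnell 2014, chap. 9), applied to each component and combined with Minkowski's inequality, gives
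$$\|g\|_4^2\le\sum_j3^jt_j\le3+T,\qquad \|g_1\|_4^2\le3t_1.$$
The odd part $g_{\rm odd}=(g(y)-g(y^A))/2$ has squared norm $Q\cdot(\|g(y)\|^2+\|g(y^A)\|^2)/2$. By Hölder's inequality,
$$t_1=\mathbb E_{y_A}\langle g_{\rm odd},g_1\rangle\le(\mathbb E_{y_A}Q)^{1/2}\|g\|_4\|g_1\|_4 .$$
Since $Q\le1$, it follows that $t_1\le9\,\mathbb E_{y_A}Q+3T$.

Averaging over $A$ and using $|\alpha|\le D$, we have
$$\mathbb E_At_1\ge0.99\,\tau\,\mathsf{Inf},\qquad \mathbb E_AT\le\sum_\alpha c_\alpha^2\big(e^{3\tau|\alpha|}-1-3\tau|\alpha|\big)\le0.09\,\tau\,\mathsf{Inf}.$$
Therefore $0.72\,\tau\,\mathbb E\,\mathsf{Inf}\le9\,\mathbb EQ$, and $\mathbb E\,\mathsf{Inf}\lesssim D^2\varepsilon^{1/4}$.

**(#2 derivatives)** Realize $R$ as a $1/D$-random subset of $R'$. Condition on $R'$ and on $y$ outside $R'$, and keep the rescaling. The sum in the statement has mean
$$\sum_\alpha\big((1+4/D)^{|\alpha|}-1\big)c_\alpha^2\le e^4\,\mathsf{Inf}.$$
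The variance of $f$ is at most $\mathsf{Inf}$. If $\mathsf{Inf}\le1/4$, then $|c_\varnothing|\ge\sqrt3/2$, and Chebyshev's inequality gives $\mathbb P[|f|<1/2]\le8\,\mathsf{Inf}$. This bound is trivial otherwise. So the minimum in the statement has conditional mean $O(\mathsf{Inf})$. ∎

*Proof of proposition 3.6.* Condition on $F$ and $R\cap F$. Outside $F$, the entries $Y_e=Z_e$ are uniform and $R$ is $\varepsilon$-random. For $\beta\subseteq R\setminus F$ we have
$$\psi_\beta=\prod_{e\in\beta}(1-Z_e)\,\partial_\beta f(Y),$$
and the other coefficients vanish. Apply lemma 4.3 with the entries in $F$ frozen. The consequence follows from $1-(1+t)^{-1/2}\le\min\{1,t\}$. ∎

## 5 CONSTRUCTION AND PROPERTIES OF THE ADAPTED NORM

In this section $\varphi$ is fixed, and the parameters of the state satisfy $\rho\le\bar\rho\le1/2$ and $p,q\le\bar p$. For a number $K$ to be chosen later, set
$$m:=1+\bar\rho\sqrt n,\qquad W:=Km,\qquad\gamma:=8\bar pDW+\sqrt{8\bar pD},\qquad\kappa:=4\gamma+1/W.$$

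**Assumption 5.1.** *$K\ge80\sqrt D$ and $\gamma\le1/2$. In particular $\bar p\le1/2$ and $\kappa\le3$.*

We use two families of operators on polynomials of degree at most $D$.

- For $I\subseteq[n]$, the projection $P_I$ keeps the monomials $u^\alpha$ with $I\subseteq V(\alpha)$. Thus $P_IP_J=P_{I\cup J}$.
- For $e\in\mathcal E$, let $d_ev=v|_{u_e=1}-v$. These operators commute and have norm at most $\sqrt2$. We write $d_\beta=\prod_{e\in\beta}d_e$.

**Definition 5.2** (Adapted norm). *For $S\subseteq[n]$,*
$$\|v\|_S:=\sum_{I\subseteq S}W^{-|I|}\|P_Iv\|.$$
*The normalized state is $z:=\psi/\|\psi\|_S$.*

The term $I=\varnothing$ shows that $\|v\|\le\|v\|_S$, so $\|z\|\le1$. Also $\|P_Iv\|_S\le\|v\|_S$.

**Lemma 5.3.** *For all $S$ and $v$:*

1. $\|d_\beta v\|_S\le2^{|\beta|}\|P_{V(\beta)}v\|_S$;
2. $\sum_{J\subseteq[n],\,|J|=j}\|P_Jv\|_S^2\le(2D)^j\|v\|_S^2$;
3. $\sum_{J\subseteq S,\,|J|=j}\|P_Jv\|_S\le(4DW)^j\|v\|_S$;
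4. *if $i\notin S$, then* $\|v\|_{S\cup\{i\}}=\|v\|_S+W^{-1}\|P_iv\|_S\le2\|v\|_S$.

*Proof.* **(claim #1)** The polynomial $d_\beta u^\alpha$ vanishes unless $\beta\subseteq\alpha$, and all its monomials divide $u^\alpha$. Hence $P_Id_\beta=P_Id_\beta P_IP_{V(\beta)}$. Take norms and sum over $I$.

**(claims #2–#3)** By iteration, it suffices to treat $j=1$. A monomial has at most $2D$ vertices, so $\sum_i\|P_iP_Iv\|^2\le2D\|P_Iv\|^2$. Minkowski's inequality then gives claim #2. Grouping terms by $L=I\cup\{i\}$ gives
$$\sum_{i\in S}\|P_iv\|_S=(1+W)\sum_{L\subseteq S}|L|\,W^{-|L|}\|P_Lv\|.$$
Only sets with $|L|\le2D$ contribute, which proves claim #3.

**(claim #4)** Split the sum according to whether $i\in I$. ∎

### 5.I Elementary moves

There are two ways to move from a state $(S,\psi)$ to a state $(S',\psi')$.

- An *edge move* adds $e$ to $F$. Then $S'=S$ and $\psi'=\psi+d_e\psi$. It does nothing if $e\in F$.
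- A *vertex move* sets $x_i=1$ for some $i\notin S$. Then $S'=S\cup\{i\}$ and $\psi'=\prod_{j\in S}(1+U_{ij}d_{ij})\psi$. Given the state, these $U_{ij}$ are i.i.d. $\mathrm{Ber}(p)$.

Superscripts $+e$ and $+i$ denote quantities after the move. The *size* of a move is
$$r:=\frac{\|\psi'-\psi\|_{S'}+\|\psi\|_{S'}-\|\psi\|_S}{\|\psi\|_S},$$
and we write $r_e$ and $r_i$ for the two types. By the triangle inequality, the ratio $\vartheta=\|\psi'\|_{S'}/\|\psi\|_S$ satisfies $|1-\vartheta|\le r$. Moreover,
$$z'-z=\frac{\psi'-\psi}{\|\psi\|_S}+(1-\vartheta)z',\qquad\text{so}\qquad\|z'-z\|_S\le\|z'-z\|_{S'}\le2r. \tag{5.1}$$

**Lemma 5.4** (Moves are small). *Under assumption 5.1, fix any state and let $a_i=\|P_iz\|_S$. Then $\sum_ia_i^2\le2D$, $\sum_ia_i\le\sqrt{2Dn}$, and*
$$\sum_er_e^2\le8D^2,\qquad\sum_er_e\le2nD,\qquad\sum_{e\subseteq S}r_e\le16D^2W^2.$$
*For $i\notin S$, with expectations taken over $(U_{ij})_{j\in S}$,*
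$$\mathbb E\,r_i^2\le\kappa^2a_i^2,\qquad\Big\|\frac{\mathbb E\psi^{+i}-\psi}{\|\psi\|_S}-p\sum_{j\in S}d_{ij}z\Big\|\le2\gamma^2a_i .$$

*Proof.* We have $r_{ij}=\|d_{ij}z\|_S\le2\|P_iP_jz\|_S$. The bounds on $a_i$ and $r_e$ then follow from the case $j=1$ of lemma 5.3, claims #2–#3, applied once or twice, and from the Cauchy–Schwarz inequality.

For a vertex move, expand the product and use lemma 5.3#1:
$$\frac{\|\psi^{+i}-\psi\|_S}{\|\psi\|_S}\le X:=\sum_{\varnothing\ne J\subseteq S}2^{|J|}\|P_JP_iz\|_S\prod_{j\in J}U_{ij}.$$
Writing $U_{ij}=p+(U_{ij}-p)$ gives
$$X=\sum_{L,J}(2p)^{|L|}2^{|J|}\|P_JP_LP_iz\|_S\prod_{j\in J}(U_{ij}-p),$$
where $L,J\subseteq S$ are disjoint and not both empty.

For fixed $L$ and fixed size $|J|=j$, the terms are orthogonal. By lemma 5.3#2, their sum has $L^2$ norm at most $(2p)^{|L|}(8pD)^{j/2}\|P_LP_iz\|_S$. Summing over $L$ with lemma 5.3#3,
$$(\mathbb EX^2)^{1/2}\le a_i\sum_{l+j\ge1}(8pDW)^l(8pD)^{j/2}\le a_i\sum_{t\ge1}\gamma^t\le2\gamma a_i.$$
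Lemma 5.3#4 gives $r_i\le2X+a_i/W$, which proves the bound on $\mathbb Er_i^2$.

Finally, $\mathbb E\psi^{+i}=\prod_{j\in S}(1+pd_{ij})\psi$. After division by $\|\psi\|_S$, its terms of order at least two have total norm at most $a_i\sum_{l\ge2}(8pDW)^l\le2\gamma^2a_i$. ∎

### 5.II The state does not concentrate on the latent set

For any function $G$ of $(x,U,U')$, independence gives
$$\mathbb E[x_iG]=\frac\rho{1-\rho}\mathbb E[(1-x_i)G^{+i}],\qquad\mathbb E[(x_i-\rho)G]=\rho\,\mathbb E[(1-x_i)(G^{+i}-G)]. \tag{5.2}$$

**Proposition 5.5.** *Under assumption 5.1, the probability $\mathsf{bad}:=\mathbb P[\|z\|<1/2]$ satisfies*
$$\mathsf{bad}\lesssim\min\{\sqrt D/K,\ \kappa^2D\}.$$

*Proof.* Since $\|z\|_S=1$,
$$1-\|z\|=\sum_{\varnothing\neq I\subseteq S}W^{-|I|}\|P_Iz\|\le\frac1W\sum_ix_i\|P_iz\|_{S\setminus\{i\}}.$$
For $i\notin S$, equation (5.1) gives $\|P_iz^{+i}\|_S\le a_i+2r_i$. By (5.2) and lemma 5.4,
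$$\mathbb E[1-\|z\|]\le\frac{2\rho}W\,\mathbb E\sum_{i\notin S}(a_i+2r_i)\le\frac{14\rho\sqrt{2Dn}}W\le\frac{20\sqrt D}K\le\frac14.$$
Markov's inequality gives the first bound.

For the second, apply the Efron–Stein inequality to the variables $x_i,U_e,U'_e$. Switching one of them from $0$ to $1$ either does nothing or is a move, which changes $\|z\|$ by at most $2r$. Hence
$$\operatorname{Var}\|z\|\le4\rho\,\mathbb E\sum_{i\notin S}r_i^2+4(p+q)\,\mathbb E\sum_er_e^2\lesssim\kappa^2D+\bar pD^2\lesssim\kappa^2D.$$
As $\mathbb E\|z\|\ge3/4$, Chebyshev's inequality concludes the proof. ∎

## 6 BOUNDING THE RISK: PROOF OF THE MAIN THEOREM

We keep $\varphi$ fixed until subsection 6.III. Take two pairs $(\rho_0,p_0)$ and $(\rho_1,p_1)$ in $(0,1/2]\times(0,1]$, with coordinatewise maxima $\bar\rho,\bar p$. Set
$$w:=\bar pm,\qquad\sigma:=\sqrt n\,|\rho_1-\rho_0|,\qquad\delta:=|p_1-p_0|,\qquad\Lambda:=n\bar\rho^2\delta+\sqrt n\,\bar p\bar\rho\,\sigma.$$
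These definitions imply
$$\sigma\le m,\qquad\sigma w\le w+\Lambda,\qquad\delta m\le w,\qquad\delta m^2\le2(w+\Lambda). \tag{6.1}$$

### 6.I Small perturbations

Couple all states with $q=0$ through independent uniform variables, by setting $x_i=\mathbb 1\{\xi_i\le\rho\}$ and $U_e=\mathbb 1\{\xi_e\le p\}$.

**Proposition 6.1.** *Suppose $\rho_0\le\rho_1$ and $p_0\le p_1$, and let $\psi^0,\psi^1$ be the coupled states. For $s\in(0,1]$,*
$$\mathbb P\big[\|\psi^1-\psi^0\|>s\|\psi^0\|\big]\lesssim D^2(w+\Lambda)^{1/4}/s.$$

*Proof.* Let $t=w+\Lambda$. We may assume $t\le cD^{-8}$, so that $K=t^{-1/4}$ satisfies assumption 5.1.

Raise $\rho$ continuously from $\rho_0$ to $\rho_1$, and then raise $p$ from $p_0$ to $p_1$. The state changes by vertex moves and then by edge moves. Conditioning on the time $\xi_i$ or $\xi_e$ of each move, and using lemma 5.4, the expected sum of their sizes is
$$\int_{\rho_0}^{\rho_1}\mathbb E\sum_{i\notin S}r_i\,\frac{d\rho}{1-\rho}+\int_{p_0}^{p_1}\mathbb E\sum_{e\subseteq S}r_e\,\frac{dp}{1-p}\ \lesssim\ \sigma\kappa\sqrt D+\delta D^2W^2.$$
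By (6.1), we have $\sigma^2\bar p\le\sigma w\le t$. Therefore
$$\sigma\kappa\lesssim DK\sigma w+\sqrt{D\sigma^2\bar p}+1/K\lesssim Dt^{1/4},\qquad \delta W^2\le2t^{1/2}.$$
The expected sum of sizes is thus $O(D^2t^{1/4})$.

By Markov's inequality and proposition 5.5, outside an event of probability $O(D^2t^{1/4}/s)$ the sizes sum to at most $s/6$ and the initial adapted norm is at most $2\|\psi^0\|$. A move multiplies the adapted norm by at most $1+r$, and displaces $\psi$ by at most $r$ times that norm. So $\|\psi^1-\psi^0\|\le(s/6)e^{1/6}\cdot2\|\psi^0\|\le s\|\psi^0\|$. ∎

### 6.II Replacing the perturbation by a uniform bias

**Proposition 6.2.** *Suppose $q_0:=p_1\rho_1^2-p_0\rho_0^2\ge0$. Then*
$$\Big|\mathbb E_{(\rho_1,p_1,0)}\frac{\psi_\varnothing}{\|\psi\|}-\mathbb E_{(\rho_0,p_0,q_0)}\frac{\psi_\varnothing}{\|\psi\|}\Big|\lesssim D^5(1+\Lambda)\sqrt w.$$

*Proof.* We may assume $w\le cD^{-10}$, so that $K=w^{-1/4}$ satisfies assumption 5.1. Note that $q_0\le\min\{\bar p,2\Lambda/n\}$.

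Put $\nu=\sqrt w+1/m\le2$. We have $\gamma=8Dw^{3/4}+\sqrt{8Dw/m}$ and $\sqrt{w/m}\le w^{1/4}\nu$. Together with proposition 5.5, this gives
$$\kappa\lesssim Dw^{1/4}\nu,\qquad W\kappa\lesssim Dm\nu,\qquad\mathsf{bad}\lesssim D^3\sqrt w\,\nu^2. \tag{6.2}$$

**(#1 smoothing)** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Let
$$h(z)=\chi(\|z\|)\,z_\varnothing/\|z\|.$$
The gradient and Hessian of $h$ are bounded by universal constants. When $\|z\|\ge1/2$, we have $h(z)=\psi_\varnothing/\|\psi\|$ and $\langle\nabla h(z),z\rangle=0$. By (6.2), it suffices to compare the values of $\mathcal H(\rho,p,q):=\mathbb E\,h(z)$ at the two points.

In (5.1), the term $(1-\vartheta)z'$ equals $(1-\vartheta)z$ up to a vector of norm $O(r^2)$. So Taylor's formula gives, for every move,
$$h(z')-h(z)=\Big\langle\nabla h(z),\frac{\psi'-\psi}{\|\psi\|_S}\Big\rangle+O\big(r^2+r\,\mathbb 1\{\|z\|<1/2\}\big). \tag{6.3}$$

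**(#2 derivatives)** Let $\Gamma_e=\langle\nabla h(z),d_ez\rangle$ and $\Gamma=\sum_e\mathbb E\Gamma_e$. By lemma 5.4, $|\Gamma|\lesssim nD$. Differentiating the product measure gives
$$(1-\rho)\,\partial_\rho\mathcal H=\mathbb E\sum_{i\notin S}\big[h(z^{+i})-h(z)\big].$$
Likewise, $(1-p)\partial_p\mathcal H$ and $(1-q)\partial_q\mathcal H$ are the expected sums of $h(z^{+e})-h(z)$ over $e\subseteq S$ and over all $e$, respectively. Here we use that edges of $F$ contribute zero. By (6.3) and lemma 5.4,
$$\begin{aligned}
(1-q)\,\partial_q\mathcal H&=\Gamma+O(D^2+\mathsf{bad}\cdot nD),\\
(1-p)\,\partial_p\mathcal H&=\tfrac12\sum_{i\ne j}\mathbb E[x_ix_j\Gamma_{ij}]+O(D^2+\mathsf{bad}\cdot D^2W^2),\\
(1-\rho)\,\partial_\rho\mathcal H&=p\sum_{i\ne j}\mathbb E[(1-x_i)x_j\Gamma_{ij}]+O\big(\kappa^2D+(\mathsf{bad}\cdot\kappa+\gamma^2)\sqrt{Dn}\big).
\end{aligned} \tag{6.4}$$
The sums run over ordered pairs.

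**(#3 replacing $x$ by its mean)** Let the weights $(b_j)$ be either $b_j=x_j$ for all $j$, or $b_j=\rho$ for all $j$. In both cases, for every $v$,
$$\sum_{j\ne i}b_j\|d_{ij}v\|\le2\sum_jb_j\|P_jv\|\le2W\|v\|_S .$$
In the first case this follows from definition 5.2. In the second it follows from $\sum_j\|P_jv\|\le\sqrt{2Dn}\,\|v\|$ and $\rho\sqrt{2Dn}\le W$.

For $i\notin S$, write
$$\Gamma_{ij}^{+i}-\Gamma_{ij}=\langle\nabla h(z^{+i}),d_{ij}(z^{+i}-z)\rangle+\langle\nabla h(z^{+i})-\nabla h(z),d_{ij}z\rangle .$$
With (5.1), this gives $\sum_{j\ne i}b_j|\Gamma^{+i}_{ij}-\Gamma_{ij}|\lesssim Wr_i$. Let $E=W\kappa\sqrt{Dn}$. By (5.2) and lemma 5.4,
$$\sum_{i\ne j}\mathbb E[(x_i-\rho)\,b_j\Gamma_{ij}]=O(\rho E).$$

The choice $b_j=\rho$ and the symmetry of $\Gamma_{ij}$ give $\sum_{i\ne j}\mathbb E[x_j\Gamma_{ij}]=2\rho\Gamma+O(E)$. The choice $b_j=x_j$ then gives
$$\sum_{i\ne j}\mathbb E[x_ix_j\Gamma_{ij}]=2\rho^2\Gamma+O(\rho E),\qquad\sum_{i\ne j}\mathbb E[(1-x_i)x_j\Gamma_{ij}]=2\rho(1-\rho)\Gamma+O(E).$$

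Insert these in (6.4). Use (6.2), the bounds $\rho\sqrt n\le m$, $pm\le w$ and $q\le w$, and $\max\{\sqrt w,1/m\}\le\nu\le2$. The result is
$$\begin{aligned}
\partial_q\mathcal H&=\Gamma+O\big(D^5(1+n\sqrt w)\big),\\
\partial_p\mathcal H&=\rho^2\,\Gamma+O(D^5m^2\nu),\\
\partial_\rho\mathcal H&=2p\rho\,\Gamma+O\big(D^5\sqrt{nw}\,\nu^2\big).
\end{aligned}$$

**(#4 interpolation)** For $t\in[0,1]$, let
$$\rho_t=\rho_0^{1-t}\rho_1^t,\qquad p_t=p_0^{1-t}p_1^t,\qquad q_t=p_1\rho_1^2-p_t\rho_t^2.$$
This path joins $(\rho_0,p_0,q_0)$ to $(\rho_1,p_1,0)$, and each coordinate is monotone. Since $q_t+p_t\rho_t^2$ is constant, the terms in $\Gamma$ cancel in $d\mathcal H/dt$. The total change of $\mathcal H$ is therefore at most a constant times
$$D^5\big[q_0(1+n\sqrt w)+\delta m^2\nu+\sigma\sqrt w\,\nu^2\big].$$
By (6.1), the three terms in brackets are at most $w+2\Lambda\sqrt w$, $\;2(w+\Lambda)\sqrt w+w$ and $2\sqrt w\,(w+\Lambda+1)$. The claim follows. ∎

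### 6.III Finalization

We now take $p=\lambda/\varepsilon$, so that $w=\omega/\varepsilon$ and $\Lambda=\Delta/\varepsilon$. Propositions 6.1 and 6.2 hold for every $(Z,R)$, so we may average them.

*Proof of theorem 3.1.* **(claim #1)** We may assume $\omega\le c$. Threshold tests are closed under complement and $\mathsf G_\pi=\mathsf G_{1-\pi}$. So, exchanging the hypotheses if necessary, we may also assume
$$b:=\lambda'\rho'^2-\lambda\rho^2\ge0.$$

Suppose first that $n\le\omega^{-1/2}$. By Pinsker's inequality, both models are within $O(n\bar\lambda)=O(\sqrt\omega)$ of uniform signs in total variation. Also $\mu\le\sqrt\omega$. Both risks then equal $\min\{\pi,1-\pi\}+O(\sqrt\omega)$, and a constant test achieves this.

Now let $n>\omega^{-1/2}$. The upper bound on the risk follows from lemma B.1, so it remains to prove the lower bound. If $\Delta>\omega^{-1/16}$, then only one parameter changes, so $\mu\ge\Delta/2$. In that case $\mathsf G_\pi(\mu)\le\Phi(-\mu/2)\lesssim\omega^{1/16}$ and there is nothing to prove.

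Assume then that $\Delta\le\omega^{-1/16}$. Take $\varepsilon=\omega^{1/4}$ and $q_0=b/\varepsilon$. Let $\mathcal Q$ be the law of $Y$ for the parameters $(\rho,\lambda/\varepsilon,q_0)$. Proposition 6.2, together with proposition 3.6 at both ends, gives
$$\big|\mathcal P_{\theta'}[f\ge0]-\mathcal Q[f\ge0]\big|\lesssim D^2\varepsilon^{1/4}+D^5(1+\Delta/\varepsilon)\sqrt{\omega/\varepsilon}\lesssim D^5\omega^{1/16}. \tag{6.5}$$

We finish by bounding the risk of an arbitrary test of $\mathcal P_\theta$ against $\mathcal Q$. By (3.1), the conditional means under $\mathcal Q$ are $b+\lambda(1-q_0)x_ix_j$. Let $\mathcal Q'$ be the analogous law with conditional means $b+\lambda(1-b)x_ix_j$. All these means lie in $[0,1/2]$, and corresponding means differ by at most $\lambda q_0$. By Pinsker's inequality, the total variation distance between $\mathcal Q$ and $\mathcal Q'$ is
$$O(n\lambda q_0)=O(\omega\Delta/\varepsilon)=O(\sqrt\omega).$$

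Consider the random map that draws $x$ and overwrites entry $ij$ by $+1$ with probability $\lambda x_ix_j$. It sends i.i.d. signs of mean $0$ to $\mathcal P_\theta$, and i.i.d. signs of mean $b$ to $\mathcal Q'$. So testing $\mathcal P_\theta$ against $\mathcal Q'$ is at least as hard as testing between these two product laws.

For the product laws, the Neyman–Pearson test thresholds the sum. Since $b\sqrt N=\mu$, the Berry–Esseen theorem shows that its risk is at least $\mathsf G_\pi(\mu)-O(1/n+b^2)$. This error is $O(\sqrt\omega)$. Combining with (6.5) proves the claim.

**(claim #2)** We may assume $\omega+\Delta\le c$. Take $\varepsilon=\sqrt{\omega+\Delta}$, and use the coupling of subsection 6.I with common $(Z,R)$. It does not depend on $f$.

Let $Y^-$ and $\psi^-$ correspond to the coordinatewise minimum of $\theta$ and $\theta'$. By proposition 3.6, we have $\|\psi^-\|\le\sqrt2\,|f(Y^-)|$ outside an event of probability $O(D^2\varepsilon^{1/4})$.

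Apply proposition 6.1, with $s/5$ in place of $s$, from this minimum to each of $\theta$ and $\theta'$. In both cases $w+\Lambda\le\varepsilon$. So, outside an event of probability $O(D^2\varepsilon^{1/4}/s)$, both $f(Y)$ and $f(Y')$ are within $(s/3)|f(Y^-)|$ of $f(Y^-)$. This implies $|f(Y')-f(Y)|\le s|f(Y)|$.

If $f$ has zeros, apply the result to $f+t$ and let $t\downarrow0$.

**(claim #3)** See appendix A. ∎

### 6.IV Final remarks and extensions

A single vertex move also limits recovery by thresholding.

**Corollary 6.3.** *Let $0<k\le n/2$ and $\omega=\lambda(1+k/\sqrt n)$. Under $\mathcal P_\theta$, every $f$ of degree at most $D$ and every $i\in[n]$ satisfy*
$$\big|\mathbb P[f(Y)\ge0\mid x_i=1]-\mathbb P[f(Y)\ge0\mid x_i=0]\big|\le CD^2\omega^{1/8}.$$

*Proof.* We may assume $\omega\le cD^{-16}$. Take $\varepsilon=\sqrt\omega$ and $K=\omega^{-1/8}$. Then assumption 5.1 holds and $\kappa\lesssim D\omega^{1/8}$.

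Condition on $x_i=0$, which has probability at least $1/2$. By propositions 3.6 and 5.5 and lemma 5.4, outside an event of probability $O(D^2\omega^{1/8})$ we have $\|\psi\|_S\le2\sqrt2\,|\psi_\varnothing|$ and $r_i\le1/3$. In that case, inserting $i$ does not change the sign of $\psi_\varnothing$. ∎

The exponents are not optimized. As in Giancola (2025), the signal must be smaller than a negative power of $D$. For the moment criteria in related problems, Sohn and Wein (2025) and Skeja et al. (2026) reach $\lambda k/\sqrt n<e^{-1/2}$ and degrees of order $\lambda^{-2}$. We do not prove a bound for threshold tests in that wider range.

## A PROOFS OF THE AUXILIARY STATEMENTS

Theorem 4.1 comes from a recent preprint, so we include a proof. We credit the operator argument below to OpenAI (2026) and claim no originality for it.

*Proof of theorem 4.1.* Let $\mathsf{AS}$ be the sum to be bounded. We may assume that $d\le\sqrt\ell$ and that $g$ has no zero.

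Let $\mathcal F_j$ be the space of functions $\sqrt{|g|}\,v$ with $\deg v\le j$, and let $\mathcal F_{-1}=\{0\}$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal F_j\ominus\mathcal F_{j-1}$, which has rank $\binom\ell j$. Define
$$M=\sum_j(j-\ell/2)\Pi_j,\qquad A_t=2^{-\ell}\sum_{\mathrm{dist}(y,y')=t}M_{yy'}^2,$$
where dist is the Hamming distance. Then $\sum_tA_t=2^{-\ell}\operatorname{tr}M^2=\ell/4$.

**(#1 locality)** Let $T_i$ be multiplication by $y_i$. It is symmetric and maps $\mathcal F_j$ into $\mathcal F_{j+1}$, so $\Pi_jT_i\Pi_l=0$ when $|j-l|>1$. With the unitary matrix $U=\sum_j\mathrm i^j\Pi_j$, this gives
$$MT_i-T_iM=(UT_iU^*-U^*T_iU)/(2\mathrm i),$$
which has operator norm at most one. Taking the norm of row $y$ yields $\sum_{y':\,y'_i\ne y_i}M_{yy'}^2\le1/4$.

In particular $M_{yy^i}^2\le1/4$. Summing over $i$ gives $\sum_ttA_t\le\ell/4=\sum_tA_t$. Hence $\sum_{t\ge2}A_t\le A_0$, and $A_1\ge\ell/4-2A_0$.

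Let $A_1'$ be the part of $A_1$ coming from neighbors at which $g$ has opposite signs. Then $A_1\le A_1'+(\ell-\mathsf{AS})/4$, so
$$\mathsf{AS}\le4A_1'+8A_0.$$

**(#2 reflection)** Let $\Sigma$ be multiplication by $\operatorname{sgn}g(y)\prod_iy_i$. The full parity is orthogonal to all polynomials of degree less than $\ell$, so $\Pi_j\Sigma\Pi_l=0$ when $j+l+d<\ell$. The weights $2^{-\ell}\|\Pi_j\Sigma\Pi_l\|_F^2$ therefore couple two $\mathrm{Bin}(\ell,1/2)$ variables $J,L$ with $J+L+d\ge\ell$.

The variables $X=J-\ell/2$ and $X'=\ell/2-L$ have the same law, and $X+d\ge X'$. For $a\ge b$ we have $(a-b)^2\le2(a|a|-b|b|)$. Hence
$$\mathbb E(X-X')^2+d^2=\mathbb E(X+d-X')^2\le4d\,\mathbb E|X|+2d^2.$$
As $\mathbb E|X|\le\sqrt\ell/2$, we get $\mathbb E(X-X')^2\le3d\sqrt\ell$.

Finally, the entries of $M\Sigma+\Sigma M$ are $M_{yy'}(\Sigma_{yy}+\Sigma_{y'y'})$. Therefore
$$\mathbb E(X-X')^2=2^{-\ell}\|M\Sigma+\Sigma M\|_F^2\ge4A_0+4A_1'\ge\mathsf{AS}/2,$$
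which proves the bound. ∎

*Proof of theorem 3.1, claim #3.* Let $Y^\alpha=\prod_{e\in\alpha}Y_e$. Its mean under $\mathcal P_\theta$ is $M_\theta(\alpha)=\lambda^{|\alpha|}\rho^{|V(\alpha)|}$. Under $\mathrm H_0$, define
$$g_\beta=(1-\rho)^{-|V(\beta)|}\,\mathbb 1\{x_i=0\text{ for all }i\in V(\beta)\}\,Y^\beta .$$
An edge with an endpoint outside $S$ has conditional mean zero. Hence the $g_\beta$ are orthogonal, and $\mathbb Eg_\beta^2\le2^{|V(\beta)|}$. For the same reason, $\mathbb E[g_\beta Y^\alpha]$ equals $M_\theta(\alpha\setminus\beta)$ if $\beta$ is a union of connected components of $\alpha$, and vanishes otherwise.

Let $c_\beta=\prod_B(M_{\theta'}(B)-M_\theta(B))$, where $B$ ranges over the components of $\beta$. Let $L=\sum_{|\beta|\le D}c_\beta g_\beta$. Expanding the product over components gives $\mathbb E[LY^\alpha]=M_{\theta'}(\alpha)$ for all $|\alpha|\le D$. By the Cauchy–Schwarz inequality,
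$$\mathrm{Adv}^2_{\le D}\le\mathbb EL^2\le\exp\Big(\sum_{B\text{ connected},\ 1\le|B|\le D}2^{|V(B)|}c_B^2\Big).$$

There are at most $n^vv^{2b}$ connected graphs with $b$ edges and $v$ vertices, where $2\le v\le b+1$. Each satisfies
$$|c_B|\le(b+1)(\Delta/n)\,\bar\lambda^{b-1}\bar\rho^{v-2}.$$
The exponent is therefore at most $4\Delta^2\sum_{b=1}^D(b+1)^5(8D^2\omega^2)^{b-1}$. This is $O(\Delta^2)$ when $\omega\le1/(4D)$. ∎

## B MATCHING BOUNDS

**Lemma B.1.** *Let $\omega\le1/2$. Under $\mathcal P_\theta$, the law of $T=N^{-1/2}\sum_eY_e$ is within $O(1/n+\omega)$ of $\mathcal N(\sqrt N\lambda\rho^2,1)$ in Kolmogorov distance. The same holds for $\theta'$. Hence a threshold on $T$ has risk at most $\mathsf G_\pi(\mu)+O(1/n+\omega)$.*

*Proof.* Given $x$, the statistic $T$ has mean $a(x)=\lambda N^{-1/2}\sum_{i<j}x_ix_j$ and variance in $[1-\lambda^2,1]$. By the Berry–Esseen theorem, its conditional law is within $O(1/n+\lambda^2)$ of $\mathcal N(a(x),1)$.

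Only equal or adjacent pairs are correlated, so
$$\operatorname{Var}a(x)\le\lambda^2(N\rho^2+n^3\rho^3)/N\lesssim\omega^2.$$
Since $\Phi$ is Lipschitz, replacing $a(x)$ by its mean costs $O(\omega)$.

The two Gaussian means differ by $\mu$, and the optimal test between the two Gaussians is a threshold. Applying the same threshold to $T$ proves the last claim. ∎
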